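# Pinsker's Constant and the Size of Random Designs for Estimating Linear Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inverse problem is observed through a finite design, which has to be chosen before the functional of interest is known. For fixed designs, Mathé and Pereverzev found the order of the necessary size. We allow random designs and look for the asymptotic constant. For exact data and any compact ellipsoid, the least size giving root mean square error $\varepsilon$ is asymptotically Pinsker's linear minimax risk at noise level $\varepsilon$, divided by $\varepsilon^2$. The lower bound covers sequential designs and nonlinear estimates. A linear data-functional strategy attains it, whereas solution-functional strategies need this size already for error $\sqrt2\,\varepsilon$. We then treat finitely smoothing operators in Hilbert scales, with functionals too rough to be estimated at the order of the noise level. Under bounded noise that does not depend on the design, the same asymptotics hold down to any multiple $C>1$ of the best accuracy. Under white noise, at such a multiple of the best linear accuracy, the size needed by either strategy is asymptotically the trace of an explicit operator.

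*Key Words:* inverse problems; data-functional strategy; random design; Pinsker's constant; information complexity.

## 1. INTRODUCTION

Suppose that an element $x$ of a Hilbert space is accessible only through $y_\delta=Ax+\delta\xi$, where $\xi$ is Gaussian white noise or an element of norm at most one. Of these data we record the coefficients

$$y_i=\langle Ax,\varphi_i\rangle+\delta\xi_i,\qquad i=1,\dots,n,\tag{1}$$

with respect to an orthonormal system, the *design*. Afterwards a functional $f$ is named, and $\langle f,x\rangle$ has to be estimated. Following Anderssen [2], one distinguishes two ways of doing so. A *solution-functional strategy* reconstructs $x$ and applies $f$ to the result. A *data-functional strategy* forms a linear combination of the $y_i$ with weights computed from $f$.

Mathé and Pereverzev [14] analyzed this problem in Hilbert scales. If $A$ smooths by $a$ steps, and $x$ and $f$ have smoothness $\mu$ and $\nu$, then the best accuracy has order $\delta^{(\mu+\nu)/(a+\mu)}$. By their Theorem 5.1, the smallest design that retains a sufficiently large multiple of this accuracy has size of order $\delta^{-1/(a+\mu)}$. This order depends neither on $\nu$ nor on the kind of noise. Moreover, their optimal data functional is linear in $f$, so it belongs to both classes of strategies.

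Their lower bound selects $x$ and $f$ after the design is known. A design that is independent of $f$ may, however, be drawn at random, with the error averaged over the draw. We ask how much this can gain, up to a factor $1+o(1)$.

**Problem 1.A.** For exact data, what is the least size of a random design that gives accuracy $\varepsilon$?

Section 3 contains the construction and Section 4 the matching lower bound, both for arbitrary compact ellipsoids. If the generator of the scale has eigenvalues $\lambda_k\sim k$ and $\beta=\mu+\nu>0$, the answer is

$$(1+o(1))\,(2\beta+1)^{\frac1{2\beta+1}}\Big(\frac{\beta}{\beta+1}\Big)^{\frac{2\beta}{2\beta+1}}\varepsilon^{-\frac2{2\beta+1}}.\tag{2}$$

The constant is the one Pinsker [17] found for filtering in white noise, although no noise is present here.

**Problem 1.B.** Do the two strategies need designs of the same size?

For exact data they do not. A data-functional strategy attains (2). Every solution-functional strategy, even a nonlinear one with a sequential design, needs asymptotically at least $2^{1/(2\beta+1)}$ times as many observations, and this factor is sharp.

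**Problem 1.C.** For noisy data and a given $C>1$, what size retains $C$ times the accuracy available from complete data?

This is studied in Section 5, for $-\mu<\nu<a$. For bounded noise that is fixed before the design is drawn, the preceding answers remain valid. In particular, the size $\delta^{-1/(a+\mu)}$ drops to its power $2\beta/(2\beta+1)$. For white noise the order from [14] survives, and we find the constant for each of the two strategies. For unrestricted methods under white noise we obtain only the order at this accuracy.

## 2. SETUP

Let $X$ and $Y$ be real separable Hilbert spaces. Let $Le_k=\lambda_ke_k$ for an orthonormal basis $(e_k)$ of $X$, with $0<\lambda_1\le\lambda_2\le\cdots$, and put $\|x\|_s=\|L^sx\|$. For $A:X\to Y$ and parameters $a\ge0$, $\mu>0$ and $\nu$ we assume

$$\lambda_k\asymp k,\qquad \|Ax\|\asymp\|x\|_{-a},\qquad -\mu<\nu<a.\tag{3}$$

The first two conditions are those of [14], the second being needed at one level of the scale only. The third removes the end points from the range of $\nu$ considered there. We write $\beta=\mu+\nu$ and $p=a+\mu$, so that $0<\beta<p$.

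A *method of size $n$* draws a random element $\omega$ and makes at most $n$ observations (1). The orthonormal vectors $\varphi_i$ may depend on $\omega$ and on $y_1,\dots,y_{i-1}$, but not on $f$. The output is a number $T=T(f,\omega,y_1,\dots,y_n)$. All maps are measurable. The error of the method is

$$\sup_{\|x\|_\mu\le1,\ \|f\|_\nu\le1}\big(\mathbb E|\langle f,x\rangle-T|^2\big)^{1/2}.$$

For *white noise* the $\xi_i$ are independent standard normal variables, independent of $\omega$. For *bounded noise* we have $\xi_i=\langle\xi,\varphi_i\rangle$, and the supremum also extends over all nonrandom $\xi$ with $\|\xi\|\le1$.

We single out two classes of methods.

- In a *data-functional strategy* the design depends on $\omega$ only, and $T=\langle z,y_\delta\rangle$ with $z=z(f,\omega)$ in the span of the design.
- In a *solution-functional strategy* $T=\langle f,\hat x\rangle$, where $\hat x$ is an arbitrary function of $\omega$ and the observations. The design may be sequential.

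Let $n(\varepsilon,\delta)$, $n^{\rm df}(\varepsilon,\delta)$ and $n^{\rm sf}(\varepsilon,\delta)$ be the least sizes that allow error at most $\varepsilon$, among all methods and within these two classes.

From now on we substitute $L^{-\mu}x$ for $x$ and $L^{-\nu}f$ for $f$. With

$$B=AL^{-\mu},\qquad S=L^{-\beta},\qquad\sigma_k=\lambda_k^{-\beta},$$

the task is to estimate $\langle f,Sx\rangle$ from $Bx+\delta\xi$, for $\|x\|,\|f\|\le1$. The benchmarks for complete data are

$$r^{\rm b}(\delta)=\sup_{x\ne0}\frac{\|Sx\|}{\max\{\|x\|,\|Bx\|/\delta\}},\qquad r^{\rm w}(\delta)=\sup_{x\neq0}\frac{\|Sx\|}{(\|x\|^2+\|Bx\|^2/\delta^2)^{1/2}}.\tag{4}$$

The first is the minimal error under bounded noise. By the theorem of Melkman and Micchelli [15], there is a bounded linear $R:Y\to X$ with

$$\|Sx-R(Bx+\delta\xi)\|\le r^{\rm b}(\delta)\qquad\text{for }\|x\|,\|\xi\|\le1.\tag{5}$$

The second is the error of the optimal data-functional strategy of [14] under white noise. Interpolation, and testing with the $e_k$, show that both have order $\delta^{\beta/p}$ for $0<\delta\le1$.

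The proof of [14, Proposition 5.1] shows that a fixed design with error $\varepsilon$ has at least

$$\mathcal K(\varepsilon)=\#\{k:\sigma_k>\varepsilon\}\asymp\varepsilon^{-1/\beta}$$

elements. For random designs the relevant quantity will be

$$\mathcal P(\varepsilon)=\min_{t>0}\Big\{\frac{t^2}{\varepsilon^2}+\sum_k\Big(1-\frac t{\sigma_k}\Big)_+^2\Big\}.\tag{6}$$

Thus $\varepsilon^2\mathcal P(\varepsilon)$ is Pinsker's linear minimax risk for the ellipsoid with semiaxes $\sigma_k$ at noise level $\varepsilon$. Under (3) we have $\mathcal P(\varepsilon)\asymp\varepsilon^{-2/(2\beta+1)}$. If $\lambda_k\sim k$, comparison of the sum with an integral gives (2).

Let $t$ be the minimizer in (6), and put $q_k=(1-t/\sigma_k)_+$. Setting the derivative equal to zero yields

$$w:=\sum_kq_k(1-q_k)=\frac{t^2}{\varepsilon^2},\qquad\sum_kq_k=\mathcal P(\varepsilon).\tag{7}$$

We write $X_M=\operatorname{span}\{e_1,\dots,e_M\}$. The symbol $c_0$ denotes absolute constants, and $c$ denotes constants depending only on the data in (3). Their values may change between occurrences.

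**Remark 2.1.** For errors measured in a Hilbert norm, randomization does not improve polynomial rates; see Novak [16]. For the uniform norm, Mathé [13] found a gain of nearly $n^{-1/2}$, and Heinrich [7] developed lower bounds based on Gaussian priors. A recent survey is [9].

The order in (2) is easily reached by recording the leading coefficients and applying the sketch of Alon, Matias and Szegedy [1] to the rest. This needs about $\min_k(k+2\sigma_{k+1}^2/\varepsilon^2)$ observations and misses the constant. Optimal unbiased low-rank approximations are known for criteria based on the Frobenius norm or on $\mathbb E\,Z^*Z$; see [4, 11]. These criteria do not control a single bilinear form with the precision needed here. For optimal allocation of measurement precision under norm losses, see Plaskota [18] and Belitser [3].

## 3. THE OPTIMAL RANDOM DESIGN

In this section and the next the data are exact, and any linear functional of $x$ may be observed; that is, $B=I$ and $\delta=0$. Assumption (3) is not used. The $\sigma_k$ may be any positive nonincreasing sequence that is finite or tends to zero. We omit the argument $\delta$.

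**Theorem 3.1.** *For every such sequence and every $\varepsilon>0$,*

$$\max\{n^{\rm df}(\varepsilon),\,n^{\rm sf}(\sqrt2\,\varepsilon)\}\le\mathcal P(\varepsilon)+c_0\big(1+\sqrt{\mathcal P(\varepsilon)}\big).$$

The proof requires a random matrix with mean $\operatorname{diag}(q_k)$, rank close to $\sum q_k$, and small variance in every direction. For a matrix $F\ge0$ put

$$\Psi_F(u,v)=\langle Fu,u\rangle\langle Fv,v\rangle+\langle Fu,v\rangle^2\le2\langle Fu,u\rangle\langle Fv,v\rangle .$$

Let $\widehat F_j=j^{-1}\sum_{i\le j}g_i\otimes g_i$, with independent $g_i\sim N(0,F)$. This matrix has rank at most $j$ and mean $F$, and

$$\operatorname{Var}\langle\widehat F_ju,v\rangle=\frac{\Psi_F(u,v)}j,\qquad\mathbb E\widehat F_j^{\,2}=F^2+\frac{F^2+F\operatorname{tr}F}j.\tag{8}$$

The next proposition replaces $F$ in the variance by $F-F^2$.

**Proposition 3.1.** *Let $0\le H\le I$ be a symmetric matrix, $W=H-H^2$, and $l\ge1+\sqrt{\operatorname{tr}W}$. There is a random symmetric matrix $Z$ with $\operatorname{rank}Z\le\operatorname{tr}H+c_0l$, $\mathbb EZ=H$, $\mathbb EZ^2\le H$, and*

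$$\operatorname{Var}\langle Zu,v\rangle\le\frac{\Psi_W(u,v)}{\operatorname{tr}W+l}\qquad\text{for all }u,v.\tag{9}$$

**Proof.** *Step 1: Reduction.* On the eigenspaces for the eigenvalues $0$ and $1$ we take $Z=H$. So let $0<H<I$. After enlarging $l$ and $c_0$, we may assume that $l$ is an integer and $l\ge20$.

It suffices to construct, whenever $\operatorname{tr}W>l$, a matrix of rank at most $\operatorname{tr}H+10l$ that has the two moment properties and satisfies

$$\operatorname{Var}\langle Zu,v\rangle\le(1+22/l)\,\Psi_W(u,v)/\operatorname{tr}W.\tag{10}$$

Indeed, apply this to $H\oplus\frac12I_{100l}$ and compress the result to the original space. Compression preserves the moment properties and does not increase the rank. The added block increases $\operatorname{tr}W$ by $25l$. Since originally $\operatorname{tr}W\le l^2$, we have $(1+22/l)(\operatorname{tr}W+l)\le\operatorname{tr}W+25l$, and (9) follows.

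*Step 2: A random walk with constant trace.* Let $m$ be the dimension. Let $\Gamma$ be a symmetric matrix with independent, symmetrically distributed entries $\pm1$ above the diagonal and $\pm\sqrt2$ on it. For symmetric $F$,

$$\mathbb E(\operatorname{tr}F\Gamma)^2=2\operatorname{tr}F^2,\qquad\mathbb E\,\Gamma F\Gamma=F+(\operatorname{tr}F)I .$$

At a state $H$, with $W=H-H^2$ and $s=\operatorname{tr}W$, put

$$\Delta=W^{1/2}\Big(\Gamma-\frac{\operatorname{tr}W\Gamma}{\operatorname{tr}W^2}\,W\Big)W^{1/2},\qquad H'=H+h\Delta .$$

The bracket is the Hilbert–Schmidt projection of $\Gamma$ onto the orthogonal complement of $W$, so its norm is at most $m+1$. For $0<h\le1/(2m+2)$ we get $\pm h\Delta\le W/2$, and hence $0<H'<I$. Moreover $\mathbb E\Delta=0$, $\operatorname{tr}\Delta=0$, and

$$\mathbb E(\operatorname{tr}F\Delta)^2\le2\operatorname{tr}(FWFW),\qquad\mathbb E\langle\Delta u,v\rangle^2\le\Psi_W(u,v).\tag{11}$$

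The bracket is uncorrelated with $\operatorname{tr}W\Gamma$, which gives $\mathbb E\Delta^2=sW+W^2-2W^4/\operatorname{tr}W^2$. As $W^2\le W/4$, it follows that

$$-W/4\le\mathbb E\Delta^2-sW\le W/4.\tag{12}$$

*Step 3: A potential that bounds the variance.* One step changes $W$ into

$$W'=W+h\dot W-h^2\Delta^2,\qquad\dot W=\tfrac12(J\Delta+\Delta J),\qquad J=I-2H .$$

Fix $u_1,u_2$. Write $w_{ij}=\langle Wu_i,u_j\rangle$, $\Psi=w_{11}w_{22}+w_{12}^2$ and $V=\Psi/s$. A dot denotes the derivative in direction $\dot W$; all dotted quantities have mean zero. Since $J$ is a contraction commuting with $W$, (11) gives

$$\mathbb E\dot w_{ij}^2\le2w_{ii}w_{jj},\qquad\mathbb E\dot s^2\le s/2,\qquad\mathbb E\dot\Psi^2\le32\Psi^2 .$$

Let $s>l$, and expand $\mathbb EV'$ in powers of $h$. By (12), the term $-h^2\Delta^2$ contributes to the coefficient of $h^2$ at most $-2\Psi+\Psi/s$ through the numerator of $V$, and at most $\Psi+\Psi/(4s)$ through its denominator. The terms quadratic in $\dot W$ contribute

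$$\frac{\mathbb E(\dot w_{11}\dot w_{22}+\dot w_{12}^2)}s-\frac{\mathbb E\dot\Psi\dot s}{s^2}+\frac{\Psi\,\mathbb E\dot s^2}{s^3}\le\frac{4\Psi}s+\frac{4\Psi}{s^{3/2}}+\frac\Psi{2s^2}.$$

Therefore, for small $h$ and with $c_m$ depending only on $m$,

$$\mathbb EV'-V\le-h^2(1-10/l)\Psi+c_mh^3\|u_1\|^2\|u_2\|^2.\tag{13}$$

Run the walk $H_0=H,H_1,\dots$ with independent copies of $\Gamma$ until the first time $\tau$ at which $s\le l$. By (12), each step decreases $s$ by at least $h^2$ in conditional mean, so $\mathbb E\tau\le s_0/h^2$. The walk is a bounded martingale. Hence $\mathbb EH_\tau=H$, and (11) gives

$$\operatorname{Var}\langle H_\tau u_1,u_2\rangle\le h^2\,\mathbb E\sum_{k<\tau}\Psi_k.$$

Now sum (13) up to time $\tau$. The remainders total at most $c_ms_0h\|u_1\|^2\|u_2\|^2$. Since $W_0$ is positive definite, we can fix $h$ so small that this is at most $V_0/l$ for all $u_1,u_2$. We obtain

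$$\operatorname{Var}\langle H_\tau u_1,u_2\rangle+\mathbb EV_\tau\le\frac{1+1/l}{1-10/l}\,V_0\le(1+22/l)V_0.\tag{14}$$

*Step 4: Rounding.* Split $H_\tau=E+F$ into the spectral parts with eigenvalues above $1/2$ and at most $1/2$. For $x\in(1/2,1]$ we have $1\le x+2x(1-x)$, so $\operatorname{rank}E\le\operatorname{tr}H+2l$. Also $F\le2W_\tau$ and $\operatorname{tr}F\le2l$.

Put $Z=E+\widehat F_{8l}$. Conditionally on $H_\tau$, formula (8) gives $\mathbb EZ=H_\tau$, $\mathbb EZ^2\le E^2+F\le H_\tau$, and

$$\operatorname{Var}\langle Zu_1,u_2\rangle\le\Psi_\tau/l\le V_\tau .$$

Together with (14), this proves (10). ∎

We apply the proposition to Pinsker's weights.

**Proposition 3.2.** *For all $M$ and $\varepsilon$ there is a random subspace of $X_M$, of dimension at most $\mathcal P(\varepsilon)+c_0(1+\sqrt{\mathcal P(\varepsilon)})$, with the following property. For each $f\in X_M$ it contains random vectors $\zeta(f)$ and $\zeta'(f)$, both with mean $Sf$, such that $\zeta'$ is linear in $f$ and, for all $x$,*

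$$\operatorname{Var}\langle\zeta(f),x\rangle\le\varepsilon^2\|f\|^2\|x\|^2,\qquad\operatorname{Var}\langle\zeta'(f),x\rangle\le2\varepsilon^2\|f\|^2\|x\|^2 .$$

**Proof.** We may assume that $q_k=0$ for $k>M$; otherwise we increase $M$ and project back at the end. On $X_M$ let $H$ be diagonal, with entry $q_k$ where $q_k>0$ and $1/(2M)$ elsewhere. By (7),

$$w\le\operatorname{tr}W\le\operatorname{tr}H\le\mathcal P(\varepsilon)+1.$$

Take $Z$ from Proposition 3.1 with $l=\lceil1+\sqrt{\mathcal P(\varepsilon)+1}\rceil$, and set

$$D=HS^{-1},\qquad\widetilde S=D^{-1/2}ZD^{-1/2},\qquad F=S(I-H).$$

Then $\mathbb E\widetilde S=S$, $0<F\le tI$, and

$$\operatorname{Var}\langle\widetilde Sf,x\rangle\le\Psi_F(f,x)/(w+l).\tag{15}$$

Since $t^2/w=\varepsilon^2$, we can take $\zeta'(f)=\widetilde Sf$.

To remove the factor $2$, draw $\widehat F=\widehat F_{4l}$ independently of $Z$. For $f\ne0$ put

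$$\zeta(f)=\widetilde Sf-\frac{\langle(\widetilde S-S)f,f\rangle}{\langle Ff,f\rangle}\,\widehat Ff .$$

This vector has mean $Sf$ and lies in $\operatorname{ran}\widetilde S+\operatorname{ran}\widehat F$, which is the required subspace. With $\kappa=\langle\widehat Ff,x\rangle/\langle Ff,f\rangle$ we have

$$\langle\zeta(f)-Sf,x\rangle=\langle(\widetilde S-S)f,\,x-\kappa f\rangle$$

and

$$\Psi_F(f,x-\kappa f)=\langle Ff,f\rangle\langle Fx,x\rangle-\langle Ff,x\rangle^2+2\langle(\widehat F-F)f,x\rangle^2 .$$

Apply (15) conditionally on $\widehat F$, and then (8). The variance is at most $t^2(1+1/l)\|f\|^2\|x\|^2/(w+l)$. Since $w\le l^2$, this is at most $\varepsilon^2\|f\|^2\|x\|^2$. ∎

**Proof of Theorem 3.1.** Choose $M$ such that $\sigma_k\le\varepsilon$ for $k>M$, and observe an orthonormal basis of the random subspace. Write $f=f_1+f_2$ with $f_1\in X_M$ and $f_2\perp X_M$, and return $\langle\zeta(f_1),x\rangle$. The variance is at most $\varepsilon^2\|f_1\|^2$, and the squared bias is at most $\varepsilon^2\|f_2\|^2$. With $\zeta'$ in place of $\zeta$, the output is linear in $f$ and the error is at most $\sqrt2\,\varepsilon$. ∎

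**Remark 3.1.** Rounding by a martingale is an idea familiar from Eldan's stochastic localization [5] and the walk of Lovett and Meka [12]. Jain [8] reduces rank by a walk on symmetric matrices that controls finitely many quadratic forms. Wang and Li [19] use a martingale for unbiased sparsification of vectors. The correction term in $\zeta$ is a control variate, in the spirit of the use of known norms by Li, Hastie and Church [10].

## 4. LOWER BOUNDS FOR SEQUENTIAL DESIGNS

Neither bound of Theorem 3.1 can be improved asymptotically. This settles Problems 1.A and 1.B.

**Theorem 4.1.** *For exact data, as $\mathcal P(\varepsilon)\to\infty$ and uniformly in the sequence $(\sigma_k)$,*

$$n(\varepsilon)\sim n^{\rm df}(\varepsilon)\sim n^{\rm sf}(\sqrt2\,\varepsilon)\sim\mathcal P(\varepsilon).$$

We use a standard fact, which follows by Gram–Schmidt orthogonalization and induction.

**(G)** Let a standard Gaussian vector $g\in\mathbb R^m$ be observed through $n$ linearly independent, sequentially chosen functionals. Let $Q$ be the orthogonal projection onto their span. Then $\|Qg\|^2$ has the $\chi^2_n$ distribution. Given the observations, $(I-Q)g$ is standard Gaussian on $\ker Q$.

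**Proof of Theorem 4.1.** Write $N=\mathcal P(\varepsilon)$. Suppose that, along a sequence of problems with $N\to\infty$, there are methods of size $n\le(1-\eta)N$ with the accuracy in question, for some fixed $\eta>0$. We derive a contradiction.

Restrict $x$ and $f$ to the $m$ coordinates with $q_k>0$, and note that $m>N>n$. By discarding redundant observations and adding others, we may assume that exactly $n$ linearly independent functionals are used. Put

$$q=\operatorname{diag}(q_k),\qquad D=qS^{-1}=q(I-q)/t,\qquad s=N^{-1/4},$$

$$\rho^2=e^s\,\frac wt\Big(1+\frac{\log N}{\max\{1,\sqrt w\}}\Big)^2,\qquad\mathcal G=\{u\in\mathbb R^m:\|D^{1/2}u\|\le\rho\}.$$

We have $\operatorname{tr}D=w/t$ and $\|D\|\le\min\{1,w\}/t$. By Gaussian concentration, a centered Gaussian vector with diagonal covariance at most $e^sI$ falls outside $\mathcal G$ with probability at most $e^{-(\log N)^2/2}$. From (7) and $w\le N$ we get

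$$\varepsilon^2\rho^4\le e^{2s}\big(w+15(\log N)^4\max\{1,\sqrt w\}\big)=w+o(N).\tag{16}$$

For $u,h\in\mathcal G$, the elements $x=D^{1/2}u/\rho$ and $f=D^{1/2}h/\rho$ are admissible, and $\rho^2\langle f,Sx\rangle=\langle qh,u\rangle$.

*Arbitrary methods with error $\varepsilon$.* Let $g,h$ be standard Gaussian vectors and $\theta\sim N(0,s^2)$, all independent. Put

$$u=g+\theta(I-q)h .$$

Let $Q$ project onto the span of the observed functionals, regarded as functionals of $u$. Given $h$, the vector $u$ is Gaussian, so (G) applies after whitening. Given $h$, $\omega$ and the observations, $\langle qh,u\rangle$ is therefore Gaussian with variance

$$v=\min_{z\in\operatorname{ran}Q}\big\{\|qh-z\|^2+s^2\langle qh-z,h-qh\rangle^2\big\}.$$

The inequality $s^2b^2\ge2b-s^{-2}$ gives

$$v\ge\min_{z\in\operatorname{ran}Q}\|h-z\|^2-\|h-qh\|^2-s^{-2}=\langle(2q-q^2)h,h\rangle-\|Qh\|^2-\sqrt N.\tag{17}$$

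The first term on the right has mean $N+w$ and variance at most $8N$.

To bound $\|Qh\|$, condition on $\theta$. We may assume $\theta^2\le s$, an event whose probability tends to one. Then $u$ is Gaussian with diagonal covariance at most $(1+s)I$. With $\gamma(b)=b/(1+b^2)$, regression of $h$ on $u$ gives

$$h=\gamma\big(\theta(I-q)\big)u+h',$$

where $h'$ is centered Gaussian, independent of $(u,\omega)$, with covariance at most $I$. Since $Q$ is a function of $(u,\omega)$, we have $\|Qh'\|^2\le n+O_P(\sqrt N)$. Since $\gamma$ is $1$-Lipschitz and $\gamma(0)=0$,

$$\|Q\gamma(\theta(I-q))u\|\le|\theta|\,(\|Qu\|+\|qu\|).$$

Here $\mathbb E\|qu\|^2\le2N$, and whitening and (G) give $\mathbb E\|Qu\|^2\le2n$. Hence $\|Qh\|^2\le n+o_P(N)$.

By (17), with probability tending to one we have $v\ge v_0:=w+\eta N/2$ and $u,h\in\mathcal G$. Let $e=\langle qh,u\rangle-\rho^2T$, with $T=0$ if $h\notin\mathcal G$. Shifting a centered normal variable makes its modulus stochastically larger. So for each fixed $b>0$,

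$$(1-o(1))\,\mathbb E\min\{\chi_1^2,b\}\le\mathbb E\min\{e^2/v_0,b\}\le\frac{\varepsilon^2\rho^4}{v_0}+o(1)\le\frac1{1+\eta/2}+o(1).$$

For large $b$ this is impossible.

*Solution-functional strategies with error $\sqrt2\,\varepsilon$.* Now $\rho^2T=\langle h,\hat u\rangle$, where $\hat u$ depends only on $\omega$ and the observations. By homogeneity,

$$\mathbb E\langle h,qu-\hat u\rangle^2\le2\varepsilon^2\rho^2\|D^{1/2}h\|^2\qquad(u\in\mathcal G,\ h\in\mathbb R^m).\tag{18}$$

We shall use this with $h=u$. Let $\theta$ have density $\phi(\theta)=(2/s)\sin^2(\pi\theta/s)$ on $[0,s]$, let $g$ be an independent standard Gaussian vector, and put

$$u=e^{\theta(I-q)/2}g,\qquad\tilde u=\hat u\,\mathbf 1\{\|\hat u\|\le N^2\},\qquad\mathcal E=\langle u,qu-\tilde u\rangle .$$

We first show that

$$\mathbb E\,\mathcal E^2\le2w+o(N).\tag{19}$$

There are three events to consider.

- The event $\{u\in\mathcal G,\ \tilde u=\hat u\}$ contributes at most $2\varepsilon^2\rho^4$, by (18).
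- Summing (18) over an orthonormal basis gives $\mathbb E\|\hat u\|^2\mathbf 1_{\mathcal G}(u)=O(N)$. Thus $\{u\in\mathcal G,\ \tilde u\ne\hat u\}$ has probability $O(N^{-3})$. As $\langle u,qu\rangle$ has $L_4$ norm $O(N)$, this event contributes $O(\sqrt N)$.
- By (G), the $L_4$ norm of $\mathcal E$ is $O(N^{5/2})$. So $\{u\notin\mathcal G\}$ contributes $o(1)$.

With (16), this proves (19).

For the opposite estimate, let $Q$ project onto the span of the observed functionals, regarded for given $\theta$ as functionals of $g$. Define

$$U_0=\langle(I-q)g,g\rangle-(m-N),\qquad U_1=\|(I-Q)g\|^2-(m-n),\qquad\kappa=\mathbb E\operatorname{tr}q(I-Q).$$

Condition on $\theta$, $\omega$ and the observations. By (G), $U_1$ is then orthogonal to all affine functions of $g$, and its inner product with $\langle Fg,g\rangle$ is $2\operatorname{tr}F(I-Q)$ for symmetric $F$. Since $qe^{\theta(I-q)}\ge q$, we get $\mathbb E\,\mathcal EU_1\ge2\kappa$.

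Next,

$$U_1-U_0=(\langle qg,g\rangle-N)-(\|Qg\|^2-n).$$

The two brackets are centered, with variances $2(N-w)$ and $2n$. Their covariance is $2N-2\kappa$, because the second equals $(\|g\|^2-m)-U_1$. Hence

$$\mathbb E(U_1-U_0)^2=4\kappa-2(w+N-n).$$

Finally, $U_0/2$ is the derivative in $\theta$ of the log-density of $u$ given $\theta$. The variable $\mathcal E$ is a function of $(u,\omega)$ alone, of polynomial growth in $u$. Integration by parts in $\theta$, as in the van Trees inequality [6], and (19) give

$$|\mathbb E\,\mathcal EU_0|=2\,|\mathbb E\,\mathcal E\,\phi'(\theta)/\phi(\theta)|\le\frac{4\pi}s(\mathbb E\,\mathcal E^2)^{1/2}=o(N).$$

Combining the three estimates,

$$\mathbb E\,\mathcal E^2\ge2\,\mathbb E\,\mathcal E(U_1-U_0)-\mathbb E(U_1-U_0)^2\ge2w+2\eta N-o(N).$$

This contradicts (19). The matching upper bounds are in Theorem 3.1. ∎

## 5. COMPLEXITY IN THE PRESENCE OF NOISE

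We return to assumption (3) and to Problem 1.C. In both theorems below, $C>1$ is fixed and $\varepsilon\to0$. The asymptotics are uniform over all $0<\delta\le1$ that satisfy the stated restriction.

**Theorem 5.1.** *Assume (3), bounded noise, and $\varepsilon\ge Cr^{\rm b}(\delta)$. Then*

$$n(\varepsilon,\delta)\sim n^{\rm df}(\varepsilon,\delta)\sim\mathcal P(\varepsilon),\qquad n^{\rm sf}(\varepsilon,\delta)\sim\mathcal P(\varepsilon/\sqrt2).$$

White noise brings in a second quantity. Put

$$\mathfrak g(x)=\delta^2\big(\varepsilon^{-2}\|Sx\|^2-\|x\|^2\big),\qquad\mathcal T=\mathcal T(\varepsilon,\delta)=\sup\sum_i\mathfrak g(x_i),\tag{20}$$

where the supremum runs over all finite systems for which the $Bx_i$ are orthonormal. If $A=L^{-a}$, then

$$\mathcal T=\delta^2\sum_k\big(\varepsilon^{-2}\lambda_k^{2(a-\nu)}-\lambda_k^{2(a+\mu)}\big)_+ .$$

**Theorem 5.2.** *Assume (3), white noise, and $\varepsilon\ge Cr^{\rm w}(\delta)$. Then*

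$$(1-o(1))\max\{\mathcal P(\varepsilon),\mathcal T\}\le n^{\rm df}(\varepsilon,\delta)\le(1+o(1))\big(\mathcal P(\varepsilon)+\mathcal T\big).$$

*The same bounds hold for $n^{\rm sf}(\varepsilon,\delta)$, with $\mathcal P(\varepsilon/\sqrt2)$ in place of $\mathcal P(\varepsilon)$. For arbitrary methods,*

$$n(\varepsilon,\delta)\ge\max\{(1-o(1))\mathcal P(\varepsilon),\ \mathcal T(4\varepsilon,\delta)\}.$$

*In particular, the asymptotics of Theorem 5.1 persist if $\mathcal T=o(\mathcal P(\varepsilon))$. For $\varepsilon=Cr^{\rm w}(\delta)$ we have*

$$n^{\rm df}(\varepsilon,\delta)\sim n^{\rm sf}(\varepsilon,\delta)\sim\mathcal T,\qquad n(\varepsilon,\delta)\asymp\mathcal T\asymp\delta^{-1/(a+\mu)}.$$

Two propositions prepare the proofs. We abbreviate $K=\varepsilon^{-1/\beta}$, $\mathcal K=\mathcal K(\varepsilon)\asymp K$ and $\mathcal P=\mathcal P(\varepsilon)$. The first proposition shows that $\mathcal T$ and $\mathcal K$ are the trace and the rank of one operator.

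**Proposition 5.1.** *There are $x_1,\dots,x_{\mathcal K}$, with orthonormal images $Bx_i$ and $\mathfrak g(x_i)>0$, such that $G=\sum_i\mathfrak g(x_i)\,Bx_i\otimes Bx_i$ satisfies*

$$\mathfrak g(x)\le\langle GBx,Bx\rangle\quad(x\in X),\qquad\operatorname{tr}G=\mathcal T,\qquad\|G\|\le c\delta^2K^{2p}.$$

*On the span of the $x_i$,*

$$\|x\|^2\le\varepsilon^{-2}\|Sx\|^2\le cK^{2p}\|Bx\|^2.\tag{21}$$

*For small $\varepsilon$ we have $\mathcal T\asymp\delta^2K^{2p+1}$. If $\varepsilon\ge r^{\rm w}(\delta)$, then $G\le I$.*

**Proof.** The scalar inequality $b\le\frac12+cb^{p/\beta}$ and (3) give

$$\varepsilon^{-2}\|Sx\|^2\le\tfrac12\|x\|^2+\gamma\|Bx\|^2,\qquad\gamma=cK^{2p}.\tag{22}$$

Hence $\gamma\|Bx\|^2-\delta^{-2}\mathfrak g(x)$ is the square of an equivalent Hilbert norm on $X$. The operator $B$ is compact and injective. Its singular value decomposition for this norm provides a basis $(x_i)$ with orthonormal $Bx_i$ and

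$$\mathfrak g(x)=\sum_i\mathfrak g(x_i)\langle Bx,Bx_i\rangle^2 .$$

The number of positive coefficients is the largest dimension of a subspace on which $\mathfrak g$ is positive definite, which is $\mathcal K$. We keep these terms. The first inequality follows, and it implies $\mathcal T=\operatorname{tr}G$. The bound on $\|G\|$ and (21) follow from (22). The last assertion follows from (4).

Finally, $\mathcal T\le\mathcal K\|G\|\le c\delta^2K^{2p+1}$. For the converse let $j=\lfloor\mathcal K(2\varepsilon)/2\rfloor\asymp K$. On the span of $e_{j+1},\dots,e_{2j}$ we have $\mathfrak g(x)\ge3\delta^2\|x\|^2\ge c\delta^2j^{2p}\|Bx\|^2$. Insert into (20) a basis of this span with orthonormal images. ∎

The second proposition handles the high frequencies of $f$. For small $\eta>0$ put

$$M=\big\lceil\eta^{-3/(2\beta)}\varepsilon^{-2/(2\beta+1)}\big\rceil .$$

Then $M=o(K)$ for fixed $\eta$. Let $r(\delta)$ be the benchmark in (4) for the noise under consideration. If $r(\delta)\le\varepsilon$, then

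$$M^{-2\beta}\le c\eta^3\varepsilon^2\mathcal P,\qquad\delta\le cK^{-p}.\tag{23}$$

Constants $c$ do not depend on $\eta$.

**Proposition 5.2.** *Let $\eta$ be small, $\varepsilon\le\varepsilon_0(\eta)$ and $r(\delta)\le\varepsilon$. There is a random bounded linear map $z_2:X_M^\perp\to Y$ with*

$$\mathbb E|\langle f,Sx\rangle-\langle z_2(f),y_\delta\rangle|^2\le\varepsilon^2(\|f\|^2+c\eta)\qquad(f\perp X_M,\ \|f\|,\|x\|\le1).$$

*Its rank is at most $c\eta\mathcal P$ for bounded noise, and at most $\mathcal T+c\eta(\mathcal P+\mathcal T)$ for white noise.*

**Proof.** Let $\alpha_k\asymp k^{-p}$ be the singular values of $B$, with singular vectors $u_k\in Y$. Let $\Pi_j$ project onto the span of $u_1,\dots,u_j$.

*Bounded noise.* Choose $j$ with $\alpha_{j+1}\le\eta\delta$, and put $z=\Pi_jR^*f$. By (5), $\|Sf-B^*R^*f\|+\delta\|R^*f\|\le\varepsilon\|f\|$. Hence

$$\|Sf-B^*z\|+\delta\|z\|\le(1+\eta)\varepsilon\|f\|.$$

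This bounds the error of $\langle z,y_\delta\rangle$. On $\operatorname{ran}\Pi_j$ let $F=(BB^*+\delta^2I)^{1/2}$, and put $z_2(f)=F^{-1}\widehat I_lFz$ with $l=\lceil\eta\mathcal P\rceil$. Its mean is $z$. We have $\|Fz\|\le\sigma_{M+1}+2\varepsilon\le cM^{-\beta}$ and $\|F^{-1}\Pi_jy_\delta\|\le2$. By (8) and (23),

$$\operatorname{Var}\langle z_2(f),y_\delta\rangle\le cM^{-2\beta}/l\le c\eta\varepsilon^2 .$$

*White noise.* Let $F=I+\delta^{-2}B^*GB$. Proposition 5.1 gives $S^2\le\varepsilon^2F$. Put $v=F^{-1}Sf$, $b=\delta^{-2}Bv$ and $z=Gb$. Then $Sf-B^*z=v$, and

$$\|v\|^2+\delta^2\langle Gb,b\rangle=\langle F^{-1}Sf,Sf\rangle\le\varepsilon^2\|f\|^2.\tag{24}$$

Let $j=\lfloor\eta^{1/(p-\beta)}K\rfloor$. We claim that

$$\sum_{k\le j}\max\{k,M\}^{2\beta}\alpha_k^2\langle z,u_k\rangle^2\le c.\tag{25}$$

With the weight $M^{2\beta}$ this follows from $\|B^*z\|\le\sigma_{M+1}+\varepsilon\le cM^{-\beta}$. For the weight $k^{2\beta}\asymp\alpha_k^{-2\beta/p}$, the Löwner–Heinz inequality and (3) give $S^2\le c(B^*B)^{\beta/p}$, and so $\|(B^*B)^{-\beta/(2p)}Sf\|\le c$. Since $B^*z=Sf-v$ and $j^\beta\|v\|\le1$, the claim follows.

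We now modify $G$ at low frequencies. Define

$$h_k=\frac{\delta^2}{\eta\varepsilon^2\alpha_k^2\max\{k,M\}^{2\beta}},\qquad H=\sum_{k\le j}h_k\,u_k\otimes u_k+(I-\Pi_j)G(I-\Pi_j).$$

For $k\le j$ we have $h_k\le c\eta\delta^2K^{2p}\le c\eta$. Thus $0\le H\le I$ and $\operatorname{tr}H\le(1+c\eta)\mathcal T$.

The second block of $H$ is $EE^*$ with $E=(I-\Pi_j)G^{1/2}$, and $(I-\Pi_j)z=EG^{1/2}b$. Hence $z\in\operatorname{ran}H$. Let $b'=H^+z$, where $H^+$ is the Moore–Penrose inverse. Since $E^*(EE^*)^+E$ is an orthogonal projection, (25) yields

$$\delta^2\langle Hb',b'\rangle\le\delta^2\sum_{k\le j}\frac{\langle z,u_k\rangle^2}{h_k}+\delta^2\langle Gb,b\rangle\le c\eta\varepsilon^2+\delta^2\langle Gb,b\rangle.\tag{26}$$

For $\|x\|\le1$ and small $\varepsilon$,

$$\langle HBx,Bx\rangle\le\frac{\delta^2}{\eta\varepsilon^2M^{2\beta}}+\|G\|\alpha_{j+1}^2\le\frac{2\delta^2}{\eta\varepsilon^2M^{2\beta}}.\tag{27}$$

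Indeed, $\|G\|\alpha_{j+1}^2/\delta^2$ is bounded for fixed $\eta$, while $\varepsilon^2M^{2\beta}\to0$.

Apply Proposition 3.1 on $\operatorname{ran}H$ with $l=\eta(\mathcal P+\mathcal T)$, which is admissible for small $\varepsilon$. Put $z_2(f)=Zb'$. The rank is as asserted, the mean is $z$, and $\mathbb E\|z_2(f)\|^2\le\langle Hb',b'\rangle$. By (9), (26), (27) and (23),

$$\operatorname{Var}\langle z_2(f),Bx\rangle\le\frac2l\langle Hb',b'\rangle\langle HBx,Bx\rangle\le\frac{cM^{-2\beta}}{\eta l}\le c\eta\varepsilon^2 .$$

The mean square error is this variance plus $\langle v,x\rangle^2+\delta^2\mathbb E\|z_2(f)\|^2$. It remains to use (24) and (26). ∎

**Proof of Theorems 5.1 and 5.2.** *Upper bounds.* First suppose only that $r(\delta)\le\varepsilon$. By (3), every $\zeta\in X_M$ equals $B^*J\zeta$, for a linear map $J$ with $\|J\zeta\|\le c\|L^p\zeta\|$. Split $f=f_1+f_2$ along $X_M\oplus X_M^\perp$, and use the data functional

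$$z(f)=J\zeta(f_1)+z_2(f_2).$$

The two parts are drawn independently, from Propositions 3.2 and 5.2. The design is an orthonormal basis of the sum of $\operatorname{ran}z_2$ and the image under $J$ of the subspace in Proposition 3.2.

For either kind of noise, the noise passing through the first part has mean square at most

$$\delta^2\mathbb E\|J\zeta(f_1)\|^2\le c\delta^2\sum_{k\le M}k^{2p}\big(\sigma_k^2\langle f,e_k\rangle^2+\varepsilon^2\big)\le c\varepsilon^2\delta^2M^{2p+1}=o(\varepsilon^2).$$

The last step uses (23) and $p/\beta>(2p+1)/(2\beta+1)$. The remaining error of the first part is centered and independent of the error of the second part. So the total mean square error is at most

$$\varepsilon^2\big(\|f_1\|^2+\|f_2\|^2+c\eta+o(1)\big)\le(1+c\eta)\varepsilon^2 .$$

If we use $\zeta'$, constructed for $\varepsilon/\sqrt2$, then $z(f)$ is linear in $f$. This gives a solution-functional strategy with the same error bound.

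Apply the construction with $\varepsilon'=\varepsilon/\sqrt{1+c\eta}$ in place of $\varepsilon$. This is allowed for small $\eta$, because $C>1$. By (6), $\mathcal P(\varepsilon')\le(1+c\eta)\mathcal P(\varepsilon)$. By (20), $\mathcal T$ is convex as a function of $\varepsilon^{-2}$, and Proposition 5.1 gives $\mathcal T(\varepsilon/\sqrt2,\delta)\le c\mathcal T(\varepsilon,\delta)$. Hence $\mathcal T(\varepsilon',\delta)\le(1+c\eta)\mathcal T(\varepsilon,\delta)$. Letting $\eta\to0$ proves all upper bounds.

*Lower bounds in terms of $\mathcal P$.* These follow from Theorem 4.1. For bounded noise take $\xi=0$. White noise can be simulated as part of $\omega$.

*Lower bound by $\mathcal T$ for data-functional strategies.* Let $Q$ project onto the span of the design, and let $H=\mathbb EQ$, so that $\operatorname{tr}H\le n$. For unit vectors $f$ and $x$, the Cauchy–Schwarz inequality gives

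$$\langle f,Sx\rangle=\mathbb E\langle Sf-B^*z,x\rangle+\mathbb E\langle z,QBx\rangle\le\varepsilon\big(1+\delta^{-2}\langle HBx,Bx\rangle\big)^{1/2}.$$

Thus $\mathfrak g(x)\le\langle HBx,Bx\rangle$ for all $x$, and $\mathcal T\le n$.

*Lower bound by $\mathcal T(4\varepsilon,\delta)$ for arbitrary methods.* Define $H$ in the same way, for the design produced when $x=0$. Let $\|x\|\le1$, $\|Sx\|=4\varepsilon$ and $f=Sx/\|Sx\|$. The event $\{T>2\varepsilon\}$ has probability at most $1/4$ under $0$ and at least $3/4$ under $x$.

The Kullback–Leibler divergence of the first law from the second is therefore at least $1/2$. By the chain rule it equals $\langle HBx,Bx\rangle/(2\delta^2)$. By homogeneity, $\langle HBx,Bx\rangle$ dominates the form (20) with $4\varepsilon$ in place of $\varepsilon$. Hence $\mathcal T(4\varepsilon,\delta)\le n$.

*Lower bound by $\mathcal T$ for solution-functional strategies.* We may assume $\mathcal T\to\infty$, since otherwise the term $\mathcal P(\varepsilon/\sqrt2)$ dominates. Suppose that $n\le(1-\eta)\mathcal T$. With the $x_i$ of Proposition 5.1, put

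$$a_0=\sum\|x_i\|^2,\qquad a_1=\varepsilon^{-2}\sum\|Sx_i\|^2,\qquad b=a_1-a_0=\mathcal T/\delta^2,\qquad\rho^2=a_0+\eta b/4 .$$

By (21), $\rho^2\asymp a_1\asymp b\asymp K^{2p+1}$ for fixed $\eta$. Let $x=\rho^{-1}\sum g_ix_i$, with $g$ standard Gaussian. Again by (21), the variables $\rho^2\|x\|^2$ and $\rho^2\varepsilon^{-2}\|Sx\|^2$ have standard deviation $O(b/\sqrt K)$. So there are events $\Omega$, with probability tending to one, on which

$$\|x\|\le1,\qquad\|Sx\|^2=(1+o(1))\,m_0,\qquad m_0=\varepsilon^2a_1/\rho^2 .$$

Write the output as $\langle f,\hat s\rangle$, and put $\mathcal E=\langle Sx,\hat s\rangle/m_0-1$. The error bound for $f=Sx/\|Sx\|$ gives

$$\mathbb E\,\mathcal E^2\mathbf 1_\Omega\le\rho^2/a_1+o(1).\tag{28}$$

Given $\omega$ and the observations, $g$ is normal with some mean $\bar g$ and covariance $\Sigma$, where

$$\Sigma^{-1}=I+(\rho\delta)^{-2}\sum_{j\le n}\psi_j\otimes\psi_j,\qquad\psi_j=(\langle Bx_i,\varphi_j\rangle)_i .$$

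By orthonormality, $\sum\psi_j\otimes\psi_j\le I$. Also $(\rho\delta)^2\ge\eta\mathcal T/4\to\infty$, and $\mathbb E\|\bar g\|^2=\mathbb E\operatorname{tr}(I-\Sigma)\le n/(\rho\delta)^2$. Consequently $\Lambda=\langle\Sigma^{-1}\bar g,\bar g\rangle$ has mean at most $(1+o(1))(1-\eta)b/\rho^2$.

Conditionally, $\mathcal E+1$ is a linear function of $g$, so its squared mean is at most $\Lambda$ times its variance. The conditional second moment of $\mathcal E$ is therefore at least $1/(1+\Lambda)$. The fourth moment of a normal variable is at most three times the square of its second moment. The Cauchy–Schwarz and Jensen inequalities now give

$$\mathbb E\,\mathcal E^2\mathbf 1_\Omega\ge\frac1{1+\mathbb E\Lambda}-\sqrt{3\,\mathbb P(\Omega^c)}\ge\frac{\rho^2}{a_1-3\eta b/4}-o(1).$$

This contradicts (28).

Finally, for $\varepsilon=Cr^{\rm w}(\delta)$ we have $K\asymp\delta^{-1/p}$. Hence $\mathcal T\asymp\mathcal T(4\varepsilon,\delta)\asymp K$ and $\mathcal P=o(K)$, which gives the last assertions of Theorem 5.2. ∎

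**Example 1.** Take $\lambda_k=k$, $A=L^{-1}$, $\mu=1$ and $\nu=0$, the sequence model of numerical differentiation with square integrable functionals. Then

$$r^{\rm b}(\delta)\sim\delta^{1/2},\qquad r^{\rm w}(\delta)\sim(\delta/2)^{1/2},\qquad\mathcal P(\varepsilon)\sim(3/4)^{1/3}\varepsilon^{-2/3},\qquad\mathcal T\sim\tfrac2{15}\delta^2\varepsilon^{-5}.$$

To stay within a factor $C>1$ of the respective benchmark, the following sizes are needed as $\delta\to0$. The last two columns are also sufficient.

| Noise | Fixed design (lower bound) | Random design, data-functional | Random design, solution-functional |
|---|---|---|---|
| bounded | $C^{-1}\delta^{-1/2}$ | $(3/4)^{1/3}C^{-2/3}\delta^{-1/3}$ | $(3/2)^{1/3}C^{-2/3}\delta^{-1/3}$ |
| white | $\sqrt2\,C^{-1}\delta^{-1/2}$ | $\frac{8\sqrt2}{15}C^{-5}\delta^{-1/2}$ | $\frac{8\sqrt2}{15}C^{-5}\delta^{-1/2}$ |

## 6. SUMMARY

For exact data, and under (3) for bounded noise, randomization lowers the size of the design to $\mathcal P(\varepsilon)$, and asymptotically no further. Sequential designs and nonlinear estimates bring no additional gain. The optimal estimate is linear in the data but cannot be linear in the functional: that requirement changes $\mathcal P(\varepsilon)$ into $\mathcal P(\varepsilon/\sqrt2)$. Under white noise, at a fixed multiple of the best linear accuracy, this distinction disappears. Fixed designs then need at least $\operatorname{rank}G$ observations, while both strategies need asymptotically $\operatorname{tr}G$ random ones.

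The optimal designs depend on the operator and on the smoothness parameters. The result for bounded noise requires that the noise cannot react to the design.

Two constants remain undetermined under white noise. When $\mathcal P$ and $\mathcal T$ have the same order, Theorem 5.2 locates the sizes for the two strategies only within a factor $2+o(1)$. Unless $\mathcal T=o(\mathcal P)$, it gives only the order for unrestricted methods.
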